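# Failure of a pointwise third-order necessary condition for the Mayer problem with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Mayer problem with free endpoint, Frankowska and Tonon extended the Goh and generalized Legendre–Clebsch conditions from singular arcs to almost every time at which a measurable singular optimal control is interior to the control set. We show that this extension stops at the second variation. For smooth control-affine systems with free endpoint, the Kelley–Kopp–Moyer conditions of all orders still hold almost everywhere on the set where an integrable optimal control equals a given interior point. In contrast, we construct control-affine problems with polynomial data, free endpoint and control set $[-1,1]^{10}$ whose unique optimal control vanishes on a closed subset of $[0,1]$ of measure arbitrarily close to one. At every point of this set it violates a classical third-order condition, which is necessary on any interval where an optimal control vanishes. The proof rests on a cubic growth estimate for the cost.

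**Key words.** Optimal control, singular controls, high order necessary conditions, control constraints.

**AMS Mathematics Subject Classification.** Primary 49K15. Secondary 49N60.

## 1. Introduction

We study the problem

$$\min\ \varphi(x(1)) \tag{1.1}$$

over the solutions of the control-affine system

$$x'=f(x,u):=f_0(x)+\sum_{l=1}^m u_lf_l(x),\qquad u(t)\in U\ \text{ a.e. in }[0,1],\qquad x(0)=x_0. \tag{1.2}$$

Here $U\subset\mathbb R^m$ is closed, and $\varphi$ and the fields $f_l$ are of class $C^\infty$ on $\mathbb R^n$. The Hamiltonian is $\mathcal H(x,p,u)=\langle p,f(x,u)\rangle$. A strong local minimizer $(\bar x,\bar u)$ with integrable control has a unique adjoint state, given by

$$-p'=f_x(\bar x,\bar u)^*p,\qquad -p(1)=\nabla\varphi(\bar x(1)). \tag{1.3}$$

The classical tests for singular controls are proved on arcs, that is, on intervals throughout which the control can be perturbed in both directions. A measurable control may be interior to $U$ on a large set of times and have no such arc. Frankowska and Tonon [7, Theorem 3.1] showed that the Goh and generalized Legendre–Clebsch conditions nevertheless hold for almost every $t$ with $\bar u(t)\in\operatorname{Int}U$. Their assumptions are satisfied by (1.2) whenever $U$ is compact. They obtained the same conditions along the faces of a polytope [7, Theorem 4.3], and they recall that Krener [12] had derived conditions of higher order for piecewise $C^\infty$ controls. We ask whether these higher conditions also pass from arcs to measurable sets.

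The question is already present in the simplest situation. Suppose that $0\in\operatorname{Int}U$, let $g$ be one of $f_1,\dots,f_m$, and put $g_j=\operatorname{ad}_{f_0}^jg$. Let $\mathcal S^j(x)$ be the span of the values at $x$ of the Lie brackets of $f_0$ and $g$ in which $g$ occurs exactly $j$ times. If the fields are analytic and $\bar u=0$ on an interval, then for almost every $t$ in that interval

$$\text{the first nonzero term of }\big(\langle p(t),[g_{j+1},g_j](\bar x(t))\rangle\big)_{j\ge0}\text{, if there is one, is negative,} \tag{1.4}$$

$$p(t)\perp \mathcal S^1(\bar x(t))+\mathcal S^2(\bar x(t))\quad\Longrightarrow\quad p(t)\perp\mathcal S^3(\bar x(t)). \tag{1.5}$$

Statement (1.4) collects the conditions of Kelley, Kopp and Moyer [11]. They all come from the second variation, and $j=0$ gives the generalized Legendre–Clebsch condition. Statement (1.5) is the pointwise form of the rule that the third variation must vanish when the first two do.

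Corollary 3.2 below shows that (1.4) holds almost everywhere on the measurable set $\{t:\bar u(t)=0\}$. Our main result, Theorem 4.1, shows that (1.5) does not. In a fixed dimension, with $U=[-1,1]^{10}$ and for arbitrarily small $\delta>0$, we construct polynomial $f_l$ and $\varphi$ with the following properties.

- No locally optimal control stays in a compact subset of $\operatorname{Int}U$ during an interval of time, whatever the initial state.
- For $x_0=0$ the optimal control is unique. It equals the center of $U$ on a closed set $E$ with $|E|>1-2\delta$.
- At every $t\in E$ the hypothesis of (1.5) holds and its conclusion fails.

So for this system every piecewise continuous optimal control takes its values in $\partial U$, while the actual solution is singular most of the time. Interior arcs are excluded by a harmonic polynomial of degree three in the running cost. If the degree is lowered to two, interior arcs are still excluded, and now every optimal control lies in $\partial U$ almost everywhere (Corollary 5.5).

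The construction has three parts. A penalty forces the control to the boundary of $U$ on a dense family of short intervals centered at rational times. On these intervals the control constraint prevents the compensation that makes the second variation vanish on arcs. Finally, we prove that the resulting quadratic loss exceeds the cubic gain, uniformly over all competitors. The last step is the main one, because a competitor may move or delete the short intervals.

For the classical theory we refer to [8, 9, 11, 12]. Conditions of the type (1.5) belong to the high order maximum principle [12] and to the theory of local controllability [3, 16]. Second order conditions under control constraints were developed further in [1, 6]. Boarotto, Monti and Socionovo [4] obtained Goh conditions of order three and higher for strictly singular length minimizers of corank one, with no regularity of the control. Their hypothesis concerns the differentials of the endpoint map on the whole space of variations, rather than brackets at a given time. We know of no earlier counterexample to (1.5).

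Irregular optimal controls are not new: see Sussmann [17] for $C^\infty$ systems, and Silin [15] for controls discontinuous on a set of positive measure. Irregularity alone does not contradict (1.5). One needs a minimizer that survives the addition of an indefinite cubic term to the cost. We borrow two ideas. Detecting integers by trigonometric functions goes back at least to Richardson [14]. Comparing quadratic and cubic terms by interpolation is familiar from obstructions to controllability [2].

Section 2 proves (1.5) on arcs and introduces the intervals. Section 3 treats the second variation. The example is described in Section 4, and its optimality is proved in Section 5. Section 6 contains an independent remark on the results of [7] with endpoint constraints.

## 2. Preliminaries

We write $|D|$ for Lebesgue measure and $^*$ for transposition, and we set $[X,Y]=Y_xX-X_xY=\operatorname{ad}_XY$. The argument $[t]$ means evaluation at $(\bar x(t),p(t),\bar u(t))$. A *strong local minimizer* minimizes the cost among the trajectories in a uniform neighborhood of $\bar x$.

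The following fact is classical in substance. We include a proof in order to have it in exactly the form (1.5).

**Proposition 2.1.** *Let the $f_l$ be analytic, let $0\in\operatorname{Int}U$, and let $(\bar x,\bar u)$ be a strong local minimizer with $\bar u$ integrable. If $\bar u=0$ on $[t_1,t_2]$, where $t_1<t_2$, then (1.5) holds for every $t\in[t_1,t_2]$.*

*Proof.* Fix $t$ at which the hypothesis of (1.5) holds. We may assume the interval is short. Let $g_s=\sum_j(s-t)^jg_j/j!$ be the pullback of $g$ by the flow of $f_0$. Let $\psi(x)$ be the final cost obtained by starting from $x$ at time $t$ with the control $\bar u$, so that $\nabla\psi(\bar x(t))=-p(t)$.

Give the control of $g$ the value $hw(s)$ on $[t_1,t_2]$, with $w$ bounded. The cost changes by

$$\sum_{j=1}^3h^j\int_{s_1<\dots<s_j}(g_{s_1}\cdots g_{s_j}\psi)(\bar x(t))\,w(s_1)\cdots w(s_j)\,ds+O(h^4).$$

By hypothesis the first kernel is zero and the second is symmetric. The quadratic coefficient is therefore $\frac12(\Omega\Omega\psi)(\bar x(t))$, where $\Omega=\int w(s)g_s\,ds$. It vanishes if $\Pi w=0$, where $\Pi$ is the orthogonal projection of $L^2(t_1,t_2)$ onto the span of the components of $s\mapsto g_s(\bar x(t))$. For such $w$, minimality forces the cubic coefficient to vanish too.

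Let $\Gamma$ be the symmetric function on $[t_1,t_2]^3$ that equals the third kernel for $s_1<s_2<s_3$. Polarization gives $(1-\Pi_1)(1-\Pi_2)(1-\Pi_3)\Gamma=0$, where $\Pi_j$ acts on $s_j$. Hence $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, where $\Gamma_j$ is given by an analytic expression that depends only on the order of the two variables other than $s_j$.

Each ordering of the three variables thus gives an identity between analytic functions, which extends to the whole cube. Add the identities for the orderings $123$, $213$, $312$, $321$ with signs $+,-,-,+$. Every $\Gamma_j$ cancels, and we obtain $([[g_{s_1},g_{s_2}],g_{s_3}]\psi)(\bar x(t))=0$. The Taylor coefficients of this bracket span $\mathcal S^3(\bar x(t))$. □

From now on $\delta$ is the reciprocal of an integer and $0<\delta\le1/20$. For integers $1\le a<q$, not necessarily coprime, let

$$I_{a,q}=(c-\ell,c+\ell)\subset(0,1),\qquad c=a/q,\qquad \ell=\delta q^{-3}.$$

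Call this family $\mathcal I$. We write $c,\ell,q$ for the data of $I\in\mathcal I$, and $c',\ell',q'$ for those of $I'$.

Enumerate $\mathcal I$ by nondecreasing $q$, and keep each interval that is disjoint from all those kept before it. Let $\mathcal G$ be the resulting family, and set

$$E=[0,1]\setminus\bigcup_{I\in\mathcal G}I,\qquad \bar M=\sum_{I\in\mathcal G}\ell^2 .$$

The set $E$ is closed, and $1-|E|\le\sum_{q\ge2}2\delta q^{-2}<2\delta$.

**Lemma 2.2.**

*(a) If $I,I'\in\mathcal I$ meet and $\ell'\le\ell$, then $c'\in\overline I$. In particular $|I\cap I'|\ge\ell'$.*

*(b) For each interval $J\subset[0,1]$ of length $\lambda>0$ there is $I\in\mathcal G$ with $|I\cap J|\ge\delta(\lambda/4)^3$.*

*(c) Every family $\mathcal F\subset\mathcal I$ of pairwise disjoint intervals satisfies*

$$\sum_{I\in\mathcal F}\ell^2\le\bar M-\frac12\sum_{I\in\mathcal G\setminus\mathcal F}\ell^2 .$$

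*Proof.* (a) Suppose $c\ne c'$. Then $1/(qq')\le|c-c'|<2\delta q^{-3}$, so $q'>q^2$. The numbers $c'$ and $c\pm\ell$ are integer multiples of $\delta/(q^3q')$, which is at least $\ell'$. If $c'$ were outside $\overline I$, the two intervals would therefore be disjoint.

(b) Let $q=\lceil3/\lambda\rceil\le4/\lambda$. The closed middle third of $J$ contains a point $a/q$, and then $I_{a,q}\subset J$. This interval meets a member of $\mathcal G$ that is at least as long, possibly itself. Apply (a).

(c) If $I_{a,q}\in\mathcal G$, then $a$ and $q$ are coprime. Otherwise the longer interval given by the reduced fraction was rejected because it met an earlier $I\in\mathcal G$. By (a), $a/q\in\overline I$, so $I_{a,q}$ would have been rejected too.

Assign to each $I'\in\mathcal F\setminus\mathcal G$ an earlier $I\in\mathcal G$ that it meets. Then $I\notin\mathcal F$. Moreover $q'\ge2q$: either $c\ne c'$ and $q'>q^2$, or $c=c'$ and $q'$ is a proper multiple of $q$. Thus $\ell'\le\ell/8$. The intervals assigned to one $I$ are disjoint and lie in an interval of radius $9\ell/8$. Their squared radii therefore sum to at most $9\ell^2/64<\ell^2/2$. Summing over $I\in\mathcal G\setminus\mathcal F$ proves (c). □

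## 3. Second order conditions on measurable sets

Let $(\bar x,\bar u)$ be a strong local minimizer with $\bar u$ integrable. Fix a measurable set $D\subset[0,1]$ and a subspace $P\subset\mathbb R^m$ such that

$$\text{for every }t\in D,\quad \bar u(t)+v\in U\ \text{ for all sufficiently small }v\in P. \tag{3.1}$$

This covers the interior of any $U$ and the relative interior of a face of a polytope. For a smooth time-dependent field $X(t,x)$ put $\mathcal DX=\partial_tX+[f(\cdot,\bar u(t)),X]$. In the inner products below, fields are evaluated at $(t,\bar x(t))$.

**Theorem 3.1.** *Under (3.1) there is a space $\mathcal V$ of smooth time-dependent fields, closed under linear combinations with smooth coefficients depending on $t$, with the following properties.*

*(i) It contains $\sum_lv_lf_l$ for every $v\in P$.*

*(ii) If $X,Y\in\mathcal V$, then $\langle p,[X,Y]\rangle=0$ and $\langle p,[\mathcal DX,X]\rangle\le0$ a.e. in $D$.*

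*(iii) Suppose that $X\in\mathcal V$ and $\langle p,[\mathcal DX,X]\rangle=0$ a.e. in $D$. Then $\mathcal V$ contains every smooth $Y$ such that $Y(t,\cdot)=\mathcal DX(t,\cdot)$ for a.e. $t\in D$.*

Properties (i) and (ii) give the Goh and generalized Legendre–Clebsch conditions, and (iii) allows one to iterate them. The proof adapts the monotone matrix function of singular linear-quadratic theory [5, 10, 13].

*Proof.* Let $\Phi'=f_x[t]\Phi$ with $\Phi(0)=\mathrm{Id}$, and put

$$\mathsf B=\Phi^{-1}f_u[t],\qquad \mathsf S=\mathcal H_{xu}[t]\Phi,\qquad \mathsf Q=\Phi^*\mathcal H_{xx}[t]\Phi .$$

Consider bounded measurable $u:[0,1]\to P$ vanishing outside $D$, and let $y(t)=\int_0^t\mathsf Bu$. We have

$$\int_0^1(y^*\mathsf Qy+2u^*\mathsf Sy)\,dt\le y(1)^*\Phi(1)^*\varphi''(\bar x(1))\Phi(1)y(1). \tag{3.2}$$

Indeed, suppose first that (3.1) holds with a uniform radius on $\{u\neq0\}$. Then $\bar u+hu$ is admissible for small $|h|$, and (3.2) says that the second derivative of the cost at $h=0$ is nonnegative, as in [7, Theorem 2.5]. The general case follows by dominated convergence.

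The possible values of $y(t)$ form a subspace that is nondecreasing in $t$. It suffices to work on one of the finitely many open intervals where it is a fixed subspace $\mathcal R$. For $\zeta\in\mathcal R$ set

$$V_t(\zeta)=\sup\Big\{\int_0^t(y^*\mathsf Qy+2u^*\mathsf Sy)\,ds:\ y(t)=\zeta\Big\}.$$

Extending $u$ by zero in (3.2) bounds $V_t$ above on bounded sets. A linear right inverse of $u\mapsto y(t)$ bounds it below on bounded sets. The bijection $(u,\tilde u)\mapsto(u+\tilde u,u-\tilde u)$ shows that $V_t$ satisfies the parallelogram law. Hence $V_t(\zeta)=\zeta^*W(t)\zeta$ for a symmetric operator $W(t)$ on $\mathcal R$. Concatenation of controls gives

$$V_{t'}(y(t'))\ge V_t(y(t))+\int_t^{t'}(y^*\mathsf Qy+2u^*\mathsf Sy)\,ds,\qquad t<t'. \tag{3.3}$$

Taking $u=0$ on $[t,t']$, we see that $W(t)-\int_0^t\mathsf Q$ is nondecreasing as a form on $\mathcal R$. So $W$ is differentiable a.e., and $\mathsf N:=W'-\mathsf Q\ge0$ on $\mathcal R$.

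Next take $u=v\mathbf 1_D$ on $[t,t']$, divide (3.3) by $t'-t$, and let $t'\downarrow t$. For a.e. $t\in D$ and all $v\in P$, $\zeta\in\mathcal R$, we get $\mathsf Bv\in\mathcal R$ and

$$\zeta^*\mathsf N\zeta+2\langle W\mathsf Bv-\mathsf S^*v,\zeta\rangle\ge0 .$$

The term linear in $v$ must vanish. Thus $(\mathsf Bv,-\mathsf S^*v)$ belongs to

$$\Lambda_t=\{(y,\pi):\ y\in\mathcal R,\ \pi+W(t)y\perp\mathcal R\}.$$

To a field $X$ attach $y_X=\Phi^{-1}X$ and $\pi_X=-\Phi^*X_x^*p$. Direct computation using (1.2) and (1.3) gives

$$\langle p,[X,Y]\rangle=\langle\pi_X,y_Y\rangle-\langle\pi_Y,y_X\rangle,\qquad (y_{\mathcal DX},\pi_{\mathcal DX})=(y_X',\ \pi_X'+\mathsf Qy_X).$$

Let $\mathcal V$ consist of the smooth $X$ with $(y_X,\pi_X)\in\Lambda_t$ a.e. in $D$. We have proved (i), and the symmetry of $W$ gives the equality in (ii).

For $X\in\mathcal V$, differentiate the relations defining $\Lambda_t$ along $D$. This is legitimate at almost every point of $D$, and yields

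$$y_{\mathcal DX}\in\mathcal R,\qquad \pi_{\mathcal DX}+Wy_{\mathcal DX}+\mathsf Ny_X\perp\mathcal R.$$

Therefore $\langle p,[\mathcal DX,X]\rangle=-y_X^*\mathsf Ny_X\le0$. Where equality holds, $\mathsf Ny_X\perp\mathcal R$, so $(y_{\mathcal DX},\pi_{\mathcal DX})\in\Lambda_t$. This proves (iii). □

**Corollary 3.2.** *If $0\in\operatorname{Int}U$ and $(\bar x,\bar u)$ is a strong local minimizer with $\bar u$ integrable, then (1.4) holds for a.e. $t$ such that $\bar u(t)=0$.*

*Proof.* Fix $j\ge0$. Let $D$ be the set where $\bar u=0$ and the terms of index less than $j$ in (1.4) vanish. There $\mathcal Dg_i=g_{i+1}$. Theorem 3.1 gives successively $g_0,\dots,g_j\in\mathcal V$, so the term of index $j$ is nonpositive a.e. in $D$. □

Any other interior value of the control is reduced to $0$ by translating $U$.

## 4. A system without optimal arcs in the interior of the control set

Let $U=[-1,1]^{10}$, with controls

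$$u=(v_1,v_2,v_3,u_A,u_B,u_{Y_1},u_{Y_2},u_Z,w_1,w_2).$$

Write $v=(v_1+v_2+v_3)/3$. Given an integer $k\ge2$ and a number $\kappa>0$, consider the system

$$\begin{aligned}
&\tau'=1,\quad r'=v,\quad M'=r,\quad A'=u_A,\quad B'=u_B,\quad Y_1'=u_{Y_1},\quad Y_2'=u_{Y_2},\quad Z'=u_Z,\\
&\sigma_1'=ru_A-Av,\quad \sigma_2'=ru_B-Bv,\quad \sigma_3'=\delta A^4(Y_1u_{Y_2}-Y_2u_{Y_1})-4\pi r^8,\\
&\xi_j^{(k)}=w_j\quad(j=1,2),\qquad z_j'=v_j-v-r\xi_j\quad(j=1,2,3),\\
&x_n'=\Delta^2+\kappa\operatorname{Re}(\xi_1+i\xi_2)^3 .
\end{aligned} \tag{4.1}$$

Here $\xi_3=-\xi_1-\xi_2$. The *chain variables* $\xi_j^{(l)}$, for $j=1,2$ and $0\le l<k$, are state coordinates, so $n=2k+15$. To define $\Delta\ge0$, put $Y=Y_1+iY_2$, $L=\delta A^3$, $T=r^2(r\tau-B)$, and

$$\begin{gathered}
G_1=(L-r^4)^2-T^2,\qquad G_2=|Y|^2-r^4,\\
G_3=T(2T+L)(2rT-BL)Z-r^{14}(r^2-Y_1),\qquad
\Delta^2=\sum_{j=1}^3(\sigma_j^2+G_j^2+z_j^2).
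\end{gathered}$$

The system is polynomial and affine in $u$. It is solved by successive integrations, so its solutions exist on $[0,1]$. We take

$$x_0=0,\qquad \varphi=x_n+(M-\bar M)^2+r^2. \tag{4.2}$$

The polynomials $G_1$ and $G_3$ come from clearing denominators. Where $r>0$, if $c=B/r$, $\ell=\delta(A/r)^3$ and $s=\tau-c$, then

$$G_1=r^6\big[(\ell-r)^2-s^2\big],\qquad G_3=r^{10}\big[s(2s+\ell)(2s-c\ell)Z-r^4(r^2-Y_1)\big]. \tag{4.3}$$

**Theorem 4.1.** *There is an absolute integer $k$ such that, for every $\delta$ as in Section 2 and all sufficiently small $\kappa>0$, the following statements hold.*

*(a) Take any initial state and any $C^1$ cost whose derivative in $x_n$ never vanishes. No control that stays in a compact subset of $\operatorname{Int}U$ on some interval gives a strong local minimizer for (4.1).*

*(b) Problem (4.1), (4.2) has a unique optimal control $\bar u$, up to null sets. It equals $0$ on $E$, where $|E|>1-2\delta$, and it belongs to $\partial U$ a.e. outside $E$.*

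*(c) Let $g$ be the field of the control $w_1$, and let $X=(-1)^{k-1}g_{k-1}$. Along the optimal trajectory, for every $t\in E$,*

$$p(t)\perp\mathcal S^1(\bar x(t))+\mathcal S^2(\bar x(t)),\qquad \langle p(t),(\operatorname{ad}_X^3f_0)(\bar x(t))\rangle=-6\kappa .$$

*In particular (1.5) fails at every point of $E$.*

In this section we prove (a), construct $\bar u$, and verify (c) for it. Optimality and uniqueness are proved in Section 5.

*Proof of (a).* Take a nonzero smooth function $\phi\ge0$ with compact support inside the interval. For a small $\lambda=\lambda_1+i\lambda_2$, put $\lambda_3=-\lambda_1-\lambda_2$. Replace $w_j$ by $w_j+\lambda_j\phi^{(k)}$ and $v_j$ by $v_j+\lambda_jr\phi$.

The new control is admissible. It changes $\xi_j$ into $\xi_j+\lambda_j\phi$ and leaves $v$ and the $z_j$ unchanged. Hence only the last coordinate of the endpoint moves, by

$$\kappa\operatorname{Re}\int_0^1\big[(\xi_1+i\xi_2+\lambda\phi)^3-(\xi_1+i\xi_2)^3\big]dt .$$

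This is the real part of a nonconstant polynomial in $\lambda$ that vanishes at $0$. It takes both signs arbitrarily near $0$, so the cost can be lowered. □

We now define the candidate. On $I_{a,q}\in\mathcal G$ put $s=t-c$, $\omega=4\pi q/\ell$, and

$$r=\ell-|s|,\quad A=\frac rq,\quad B=cr,\quad Y=r^2e^{i\omega s},\quad Z=r^6\Psi(s),\quad \Psi(s)=\frac{1-\cos\omega s}{s(2s+\ell)(2s-c\ell)}. \tag{4.4}$$

On $E$ let $r,A,B,Y,Z$ be zero.

**Lemma 4.2.** *These functions, together with $v_j=r'$ and $w_j=0$, define an admissible pair $(\bar x,\bar u)$ starting at $0$. Along it $\Delta$ and the chain variables vanish, and the cost (4.2) is zero. Moreover $\bar u=0$ a.e. in $E$, and $\bar u\in\partial U$ a.e. outside $E$.*

*Proof.* The function $1-\cos\omega s$ vanishes at $0$, $-\ell/2$ and $c\ell/2$. So $4\Psi(s)$ is its divided difference at these three points and $s$. It follows that $|\Psi|\le\omega^3/24$ and $|\Psi'|\le\omega^4/96$. Since $q\ge2$,

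$$|Z'|\le\ell^2\Big(\frac{(4\pi q)^3}{4}+\frac{(4\pi q)^4}{96}\Big)<128\,\delta^2<1,\qquad |Y'|\le2\ell+4\pi q\ell<1 .$$

Also $|r'|=1$ and $|A'|,|B'|<1$. All five functions vanish at the ends of the interval. Their extensions are therefore $1$-Lipschitz on $[0,1]$, with derivative zero a.e. in $E$.

Substitution gives $\sigma_j'=z_j'=G_j=0$. Finally, $r(1)=0$ and $M(1)=\sum_{\mathcal G}\ell^2=\bar M$. □

We choose the representative of $\bar u$ that vanishes everywhere on $E$.

*Proof of (c) for this pair.* Along $\bar x$ the right side of the last equation in (4.1) has zero gradient, and $\nabla\varphi(\bar x(1))=e_n$. Hence $p\equiv-e_n$.

Let $F$ be obtained from $f_0$ by deleting the terms $-r\xi_j$. The fields $f_0,F,g$ are tangent to the hyperplane $\{r=0\}$, and $f_0=F$ there. For $t\in E$ we may thus compute the brackets with $F$ in place of $f_0$. Write $F=F_1+F_2$, where

$$F_2=\sum_{j=1}^2\sum_{l=0}^{k-2}\xi_j^{(l+1)}\frac{\partial}{\partial\xi_j^{(l)}}+\kappa\operatorname{Re}(\xi_1+i\xi_2)^3\frac{\partial}{\partial x_n}.$$

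The field $F_1$ has no chain components, and it depends neither on the chain variables nor on $x_n$. It commutes with $F_2$ and with $g=\partial/\partial\xi_1^{(k-1)}$. So it can be omitted from every bracket containing $g$.

Give the chain variables weight $1$ and $x_n$ weight $3$. Then $F_2$ has degree $0$ and $g$ has degree $-1$. For $j\le3$, the last component of a bracket with $j$ factors $g$ is consequently a homogeneous polynomial of degree $3-j$ in the chain variables. For $j=1,2$ it vanishes along $\bar x$. Finally, $X=\partial/\partial\xi_1$, and $\operatorname{ad}_X^3f_0=6\kappa\,\partial/\partial x_n$. □

## 5. Cubic growth of the cost

For any trajectory of (4.1) starting at $0$, define $\varepsilon\ge0$ and $\eta$ by

$$\varepsilon^2=\int_0^1\Delta^2dt+(M(1)-\bar M)^2+r(1)^2,\qquad \eta=\max_{j=1,2}\|\xi_j\|_\infty .$$

Neither quantity depends on $\kappa$. Our aim is to bound $\eta^3$ by a multiple of $\varepsilon^2$.

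The functions $r,A,B,Y_1,Y_2,Z,\xi_1,\xi_2$ are bounded by $1$. Hence $\Delta$ is Lipschitz with a constant $C_0$ that is *absolute*, meaning independent of $\delta$, $k$, $\kappa$ and the trajectory. Since $\Delta(0)=0$,

$$\int_0^1\Delta\,dt\le\varepsilon,\qquad \|\Delta\|_\infty^3\le3C_0\,\varepsilon^2. \tag{5.1}$$

The first lemma shows that, for small $\varepsilon$, each large excursion of $r$ is close to a tent over an interval of $\mathcal I$.

**Lemma 5.1.** *There is an absolute constant $N_0\ge2$ with the following property. Let $0<\rho\le\delta$ and $\varepsilon\le\rho^{N_0}$. To each component $(\alpha,\beta)$ of $\{r>\rho\}$ on which $\max r\ge10\rho$, one can associate $I\in\mathcal I$ with $\ell\ge9\rho$ so that:*

*(i) $[c-\ell+2\rho,c+\ell-2\rho]\subset(\alpha,\beta)$, and $\big|r(t)-\ell+|t-c|\big|\le\rho$ on $(\alpha,\beta)$;*

*(ii) if $t_1<t_2$ both lie in $[c-\ell+2\rho,c-2\rho]$, or both lie in $[c+2\rho,c+\ell-2\rho]$, then*

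$$t_2-t_1-|r(t_2)-r(t_1)|\le\rho^{-N_0}\big(\varepsilon+\Delta(t_1)+\Delta(t_2)\big).$$

*Proof.* Write $O_\rho(b)$ for a quantity bounded in modulus by $\rho^{-K}b$ with $K$ absolute. Since $\rho\le\delta\le1/20$, absolute constants and $1/\delta$ are $O_\rho(1)$. So is $1/r$ on $[\alpha,\beta]$.

Put $\mu=\varepsilon^{1/3}$, so that $\varepsilon+\Delta=O_\rho(\mu^2)$ by (5.1). Write $\approx$ for equality up to $O_\rho(\mu)$. Only finitely many exponents $K$ occur below, and none depends on $N_0$. We take $N_0$ larger than all of them, and so large that every error $O_\rho(\mu)$ below is less than $\rho^{10}$.

As $r(0)=0$ and $|r(1)|\le\varepsilon<\rho$, we have $r(\alpha)=r(\beta)=\rho$. As $|r'|\le1$, we have $\beta-\alpha\ge18\rho$.

*Step 1: two almost constant ratios.* On $[\alpha,\beta]$,

$$\Big(\frac Ar-\frac{\sigma_1}{r^2}\Big)'=\frac{2\sigma_1r'}{r^3},$$

and the same identity holds for $B$ and $\sigma_2$. By (5.1) there are constants $\hat h,\hat c=O_\rho(1)$ with

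$$A/r=\hat h+O_\rho(\varepsilon+\Delta(t)),\qquad B/r=\hat c+O_\rho(\varepsilon+\Delta(t)). \tag{5.2}$$

Set $\hat\ell=\delta\hat h^3$ and $s=t-\hat c$. From (4.3) and $|G_1|\le\Delta$ we obtain

$$(\hat\ell-r)^2-s^2=O_\rho(\varepsilon+\Delta(t)). \tag{5.3}$$

In particular $\big||\hat\ell-r|-|s|\big|\le\nu$ on $[\alpha,\beta]$, for a constant $\nu=O_\rho(\mu)$.

*Step 2: the tent.* At the endpoints this gives $|\alpha-\hat c|\approx|\hat\ell-\rho|\approx|\beta-\hat c|$. Because $\beta-\alpha\ge18\rho$, the point $\hat c$ lies in $(\alpha,\beta)$, and all three numbers are $\approx(\beta-\alpha)/2$. At $t=\hat c$ we find $\hat\ell\approx r(\hat c)>\rho$. Therefore $\hat\ell-\rho$ is positive, and

$$\alpha\approx\hat c-\hat\ell+\rho,\qquad \beta\approx\hat c+\hat\ell-\rho,\qquad \tfrac{19}2\rho\le\hat\ell\le1,\qquad \rho\le\hat h\le1/\rho. \tag{5.4}$$

The continuous function $\hat\ell-r$ is positive at $\alpha$ and $\beta$, and it cannot vanish where $|s|>\nu$. So it is positive there. Where $|s|\le\nu$, its modulus is at most $2\nu$. Hence

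$$r\approx\hat\ell-|s|\quad\text{on }[\alpha,\beta]. \tag{5.5}$$

*Step 3: the center is almost rational.* From $|G_2|\le\Delta$ we get $|Y|=r^2+O_\rho(\mu^2)$, so $|Y|\ge\rho^2/2$. Write $Y=|Y|e^{i\theta}$, with $\theta$ Lipschitz and $\theta'=O_\rho(1)$. By (4.1) and (5.2),

$$\sigma_3'/r^8=\delta\hat h^4\theta'-4\pi+O_\rho(\mu^2).$$

Integration by parts shows that the integral of the left side over any subinterval is $O_\rho(\mu^2)$. Thus

$$\theta(t)-\theta(\hat c)\approx\frac{4\pi s}{\hat h\hat\ell}. \tag{5.6}$$

By (5.4) and $0<\hat c<1$, the three times $s=0$, $s=-\hat\ell/2$ and $s=\hat c\hat\ell/2$ belong to $(\alpha,\beta)$. At these times (4.3), (5.2), $|G_3|\le\Delta$ and $|Z|\le1$ give $r^2-Y_1=O_\rho(\mu^2)$. So $1-\cos\theta=O_\rho(\mu^2)$, and $\theta/2\pi$ is within $O_\rho(\mu)$ of an integer.

Taking differences in (5.6), we find integers $a,q$ with

$$1/\hat h\approx q,\qquad \hat c/\hat h\approx a .$$

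Since $1/\hat h\ge\rho$, we have $q\ge1$. It follows that $\hat h\approx1/q$, $\hat c\approx a/q$ and $\hat\ell\approx\delta q^{-3}$. The point $\hat c$ is at distance at least $8\rho$ from $0$ and $1$, so $1\le a<q$. Take $I=I_{a,q}$. Then $\ell\ge9\rho$, and (i) follows from (5.4) and (5.5).

*Step 4: the slope.* The times in (ii) lie on the same side of $\hat c$, and at each of them $|s|\ge\rho$ and $\hat\ell-r>0$. Divide (5.3) by $\hat\ell-r+|s|\ge\rho$. This gives

$$r(t_j)=\hat\ell-|t_j-\hat c|+O_\rho(\varepsilon+\Delta(t_j)),\qquad j=1,2.$$

Subtracting proves (ii). □

The error in (ii) is linear in $\varepsilon$ and $\Delta$. This is what will allow a quadratic penalty to dominate a cubic term. We show next that no large interval of $\mathcal G$ can be missing.

**Lemma 5.2.** *If $0<\rho\le\delta$ and $\varepsilon\le\rho^{N_0}$, then every $I\in\mathcal G$ with $\ell^2>22\rho$ is associated with a component in Lemma 5.1.*

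*Proof.* Intervals associated with distinct components are disjoint. Otherwise their intersection would have length at least $9\rho$ by Lemma 2.2(a), and by Lemma 5.1(i) its midpoint would lie in both components.

Let $\mathcal F$ be the family of associated intervals. On each of the corresponding components, $r\le(\ell-|t-c|)_++\rho$. Elsewhere $r\le10\rho$. Hence

$$\bar M-\rho\le M(1)=\int_0^1r\,dt\le10\rho+\sum_{I\in\mathcal F}\ell^2 .$$

Lemma 2.2(c) now gives $\sum_{\mathcal G\setminus\mathcal F}\ell^2\le22\rho$. □

The constraints $|v_j|\le1$ enter in the following lemma. Where $r$ has slope almost $\pm1$, they leave no room to compensate the terms $r\xi_j$.

**Lemma 5.3.** *There is an absolute integer $N\ge N_0$ such that, for every trajectory starting at $0$ and every closed interval $J\subset[0,1]$ of length $\lambda>0$,*

$$\min_J|\xi_j|\le\rho^{-N}\varepsilon\quad(j=1,2),\qquad\text{where }\ \rho=\frac{\delta^2}{100}\Big(\frac\lambda4\Big)^6 .$$

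*Proof.* If $\varepsilon>\rho^{N_0}$, the claim follows from $|\xi_j|\le1$. Assume $\varepsilon\le\rho^{N_0}$.

Lemma 2.2(b) gives $I\in\mathcal G$ with $|I\cap J|\ge10\sqrt\rho$. Then $\ell^2\ge25\rho$, so $I$ is associated with a component by Lemma 5.2. One half of $I$ meets $J$ in an interval of length at least $5\sqrt\rho$. Divide that interval into five equal parts. By (5.1) there are $t_1$ in the second part and $t_2$ in the fourth with $\Delta(t_1),\Delta(t_2)\le\varepsilon/\sqrt\rho$. Since $\sqrt\rho\ge2\rho$, Lemma 5.1(ii) applies to these times.

Choose $\varsigma=\pm1$ so that $\varsigma(r(t_2)-r(t_1))\ge0$. Integrate the equation for $z_j$ and use $\varsigma v_j\le1$. For $j=1,2,3$ we obtain

$$\varsigma\int_{t_1}^{t_2}r\xi_j\,dt\le t_2-t_1-|r(t_2)-r(t_1)|+\Delta(t_1)+\Delta(t_2)=O_\rho(\varepsilon).$$

The three left sides sum to zero, so each of them is $O_\rho(\varepsilon)$ in modulus. Now $r>\rho$ on $[t_1,t_2]$ and $t_2-t_1\ge\rho$. By the mean value theorem, $\xi_j=O_\rho(\varepsilon)$ at some point of $[t_1,t_2]$. □

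The exponent $N$ does not depend on the length $k$ of the chain. We are therefore free to choose $k$ now.

**Proposition 5.4.** *Let $k=12N$. There is $\gamma=\gamma(\delta)>0$ such that $\varepsilon^2\ge\gamma\eta^3$ for every trajectory of (4.1) starting at $0$.*

*Proof.* We may assume $0<\eta\le1$. Choose $j$ with $\|\xi_j\|_\infty=\eta$. Each $t$ belongs to a subinterval of $[0,1]$ of length $\eta^{1/k}$. On that subinterval, the Taylor polynomial of $\xi_j$ of degree $k-1$ at $t$ is bounded by $2\eta$, because $|\xi_j^{(k)}|\le1$. Markov's inequality for polynomials yields

$$|\xi_j'(t)|\le4k^2\eta^{1-1/k}.$$

Hence $|\xi_j|\ge\eta/2$ on an interval of length $\lambda=\eta^{1/k}/(8k^2)$. For this $\lambda$, the number $\rho$ of Lemma 5.3 satisfies

$$\rho^N=b\,\eta^{6N/k}=b\,\eta^{1/2},$$

where $b>0$ depends only on $\delta$. That lemma gives $\varepsilon\ge\frac b2\eta^{3/2}$. □

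*End of the proof of Theorem 4.1.* Let $k=12N$ and $0<\kappa\le\gamma/6$. Since $|\xi_1+i\xi_2|^3\le3\eta^3$, every trajectory starting at $0$ satisfies

$$\varphi(x(1))\ge\varepsilon^2-3\kappa\eta^3\ge\tfrac12\varepsilon^2 .$$

So the pair of Lemma 4.2 is optimal, and every optimal pair has $\varepsilon=\eta=0$.

For such a pair, Lemmas 5.1 and 5.2 apply for every $\rho\le\delta$, and all the errors in the proof of Lemma 5.1 vanish. Fix $I\in\mathcal G$ and take $\rho$ small. On the component associated with $I$, relations (5.2), (5.5), (5.6), $|Y|=r^2$ and $\theta(c)\in2\pi\mathbb Z$ give the formulas (4.4) for $r,A,B,Y$. The equation $G_3=0$ and continuity give the formula for $Z$.

Letting $\rho\to0$ proves (4.4) on all of $I$. The union of $\mathcal G$ is dense by Lemma 2.2(b), so $r,A,B,Y,Z$ are determined on $[0,1]$. Finally, $\xi_j=z_j=0$ gives $w_j=0$ and $v_j=r'$. The control is therefore $\bar u$. This proves (b), and (c) was verified for $\bar u$ in Section 4. □

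**Corollary 5.5.** *Keep $k=12N$, and replace the exponent $3$ in the last equation of (4.1) by an integer $d\ge2$. Then statement (a) of Theorem 4.1 holds for all $\kappa>0$. Moreover:*

*(i) if $d=2$, then for all $\kappa>0$ every optimal control for (4.2) belongs to $\partial U$ almost everywhere;*

*(ii) if $d\ge3$ and $\kappa>0$ is small enough, then statement (b) holds.*

*Proof.* The proof of (a) is unchanged. For (ii), use $|\xi_1+i\xi_2|^d\le2^{d/2}\eta^3$ in the argument above.

For (i), apply Theorem 3.1 with $P=\mathbb R^{10}$, taking for $D$ the set where the optimal control is interior. The constant fields $X_l=\partial/\partial\xi_2^{(l)}$ satisfy $\mathcal DX_l=-X_{l-1}$ for $l\ge1$. Since $X_{k-1}\in\mathcal V$, we get successively $X_{k-2},\dots,X_0\in\mathcal V$. But $p_n\equiv-1$, so $\langle p,[\mathcal DX_0,X_0]\rangle=2\kappa>0$. Hence $|D|=0$. □

**Remark 5.6.** We have not computed $k$. We do not know the shortest bracket for which (1.5) can fail on a set of positive measure, nor whether such a failure can occur with a scalar control.

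## 6. A remark on endpoint constraints

The results of [7] quoted above concern a free endpoint. Its statements with an endpoint constraint meet an obstacle already at second order.

Let $K$ be a target of class $C^2$, with distance function $d_K$ and oriented distance $b_K$. Assume that the problem is calm at $\bar x$, so that $\bar x$ is a strong local minimizer of $\varphi+\lambda d_K$ for some $\lambda>0$. Let $q^1,q^2$ solve the adjoint equation with final values $-\nabla\varphi$ and $-\nabla\varphi-\lambda\nabla b_K$. Theorems 6.7 and 6.8 of [7], in the version hal-00918491v1, assert that for a.e. $t$ one of $q^1,q^2$ satisfies the Goh condition on a subspace $\mathcal T_t$. At interior values of the control, $\mathcal T_t=\{u:\langle q^2(t)-q^1(t),f_u[t]u\rangle=0\}$.

**Example 6.1.** Take $U=[-1,1]^2$, $x_0=0$, and

$$x_1'=u_1,\quad x_2'=u_2,\quad x_3'=x_1u_2,\qquad K=\{x_3\le0\},\qquad \varphi=-x_3-x_3^2 .$$

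Every endpoint satisfies $|x_3|\le1/2$, and hence $\varphi\ge-\frac32d_K$. So $\bar u=0$ is optimal and the problem is calm. For $x_3>0$ the penalized cost is $(\lambda-1)x_3-x_3^2$. Thus $\bar u$ is locally optimal for it exactly when $\lambda>1$.

We have $q^1\equiv e_3$, $q^2\equiv(1-\lambda)e_3$, $\mathcal T_t=\mathbb R^2$ and $[f_1,f_2]=e_3$. Neither adjoint state satisfies the Goh condition at any time. Their convex combination $(1-1/\lambda)q^1+q^2/\lambda=0$ does. So these two theorems cannot hold with the two extreme adjoint states alone. The difficulty is that the index of the adjoint state in [7, Theorem 6.5] depends on the variation.
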